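\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Id}{\mathbb{I}_d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MSPE}{MSPE}

\title{A Short Proof of the Convergence Rate of\\
Forward Gradient Descent with Repeated Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Forward gradient descent (FGD) learns from directional derivatives along random
directions. Dexheimer and Schmidt-Hieber proved that in the linear model with $d$
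parameters, FGD attains the prediction error rate of stochastic gradient descent
if each training sample is used for $\ell\gtrsim d$ updates. We give a short
proof of their nonasymptotic bound for every $\ell$. The $\ell$ updates on one
sample add up to the initial residual times a random vector that depends neither
on the regression noise nor on the current iterate. Two moments of this vector
suffice, and no matrix recursion is needed. The argument also yields a smaller
bound under a weaker condition on the learning rate.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) needs the full gradient of the loss at every
step. In a neural network this requires a backward pass, for which the brain has
no evident mechanism. A directional derivative, in contrast, can be evaluated
during the forward pass. Forward gradient descent (FGD), proposed in
\cite{baydin}, therefore replaces the gradient $\nabla L$ by the unbiased
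estimate $(\nabla L^\top\xi)\xi$, where $\xi$ is a standard normal vector.

The price is a larger variance. For the linear model with $d$ parameters and $k$
training samples, Bos and Schmidt-Hieber \cite{bos} obtained the rate
$d^2\log(d)/k$, whereas the minimax rate is $d/k$. They expected that reusing
samples would close the gap. Dexheimer and Schmidt-Hieber \cite{dsh} confirmed
this for the method FGD($\ell$), which makes $\ell$ consecutive updates on each
sample, each in a fresh direction. Their main result, \cite[Theorem~3.1]{dsh},
bounds the mean squared prediction error (MSPE) and leads to the rate
$d^2/((\ell\wedge d)k)$ for well-conditioned designs.

The difficulty is that, from the second update on, the iterate depends on the
sample in use. The proof in \cite{dsh}, which is the only one we know of, follows
this dependence from update to update. It computes the correlation between the
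regression noise and the inner iterates, derives a recursion in the Loewner order
for the conditional error matrix, solves a second recursion for the in-sample
error, and then unrolls the matrix recursion.

These four steps can be avoided. Each update multiplies the residual of the
current sample by a scalar, so the initial residual factors out of all $\ell$
updates. For exact gradients this is known: repeated steps on one sample amount
to one step with a modified learning rate, see Karampatziakis and Langford
\cite[Section~3]{kl}, and \cite{sj} for the related data-reusing LMS filter. For
forward gradients the steps are no longer parallel, and the remaining factor is a
random vector of the form
\[
G_1+A_1G_2+A_1A_2G_3+\cdots=G_1+A_1(G_2+A_2G_3+\cdots).
\]
Given the covariate vector, the bracket on the right is independent of
$(A_1,G_1)$. Thus, if we split off the \emph{first} update instead of the last,
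there is no dependence to follow. This decomposition is the standard device for
randomly discounted sums, also called perpetuities \cite{vervaat}.

Combining the two observations gives the following.
\begin{itemize}
\item We prove \cite[Theorem~3.1]{dsh} in full, including singular designs. The
tools are the fourth moment of a normal variable and the inequalities of
Bernoulli and Cauchy--Schwarz.
\item With no additional work, the lower bound required of the learning rate
offset drops by a factor of three, and the almost sure bound on the covariates
disappears from the leading term of the error.
\item The same proof bounds the MSPE of the adjusted method aFGD($\ell$). In
\cite{dsh} such a bound is mentioned without proof.
\end{itemize}

Section~\ref{sec:model} describes the model and derives the factorization.
Section~\ref{sec:mspe} states the theorem and compares the two proofs, and
Section~\ref{sec:conc} concludes. The proof is completed in
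Appendix~\ref{app:proof}, and Appendix~\ref{app:afgd} treats aFGD($\ell$).

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\Id$ for the identity matrix.
The second moment matrix $\Sigma\neq0$ of the covariates has smallest non-zero
eigenvalue $\lambda$, largest eigenvalue $\Lambda$ and trace $\tau$. We set
$\|u\|_\Sigma^2:=u^\top\Sigma u$. Empty sums equal $0$ and empty products
equal~$1$.

\section{Mathematical Model and Bias}\label{sec:model}

The setting is that of \cite{dsh}. We observe
\[
Y_i=X_i^\top\theta_\star+\varepsilon_i,\qquad i\in\N,
\]
with unknown $\theta_\star\in\R^d$. The covariate vectors $X_i$ are iid and
bounded, and $\Sigma:=\E[X_1X_1^\top]$ may be singular. The noise variables
$\varepsilon_i$ are iid with mean $0$ and variance $1$. Given $\ell\in\N$ and
learning rates $\alpha_k>0$, the FGD($\ell$) iterates are defined by
$\theta_{0,\ell}:=\theta_0$, $\theta_{k,0}:=\theta_{k-1,\ell}$ and
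\begin{equation}\label{eq:fgd}
\theta_{k,r}=\theta_{k,r-1}
+\alpha_k\big(Y_k-X_k^\top\theta_{k,r-1}\big)(X_k^\top\xi_{k,r})\,\xi_{k,r},
\qquad r=1,\ldots,\ell,
\end{equation}
where $\xi_{k,r}\sim\mathcal N(0,\Id)$. The initialization $\theta_0$ and all
$X_i$, $\varepsilon_i$, $\xi_{k,r}$ are mutually independent. With $X'$ a fresh
copy of $X_1$, the prediction error of an estimator $\widehat\theta$ is
\[
\MSPE(\widehat\theta):=\E\big[(X'^\top(\widehat\theta-\theta_\star))^2\big]
=\E\|\widehat\theta-\theta_\star\|_\Sigma^2 .
\]

Fix $k$, abbreviate $\alpha=\alpha_k$ and $X=X_k$, and put
\[
R_r:=Y_k-X^\top\theta_{k,r},\qquad
G_r:=(X^\top\xi_{k,r})\,\xi_{k,r},\qquad
A_r:=1-\alpha X^\top G_r .
\]
Then \eqref{eq:fgd} reads $\theta_{k,r}-\theta_{k,r-1}=\alpha R_{r-1}G_r$. Taking
the inner product with $X$ shows that $R_r=A_rR_{r-1}$. Summing the increments
therefore gives
\begin{equation}\label{eq:factor}
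\theta_{k,\ell}=\theta_{k-1,\ell}+\alpha R_0V_\ell,
\qquad\text{where}\quad
V_j:=\sum_{r=1}^{j}A_1\cdots A_{r-1}G_r .
\end{equation}
This is one SGD step with $V_\ell$ in place of $X$. Since $V_\ell$ is a function
of $X,\xi_{k,1},\ldots,\xi_{k,\ell}$ alone,
\begin{equation}\label{eq:indep}
(X,V_\ell),\quad \varepsilon_k\quad\text{and}\quad\theta_{k-1,\ell}
\quad\text{are mutually independent.}
\end{equation}

\subsection{Bias}
Let $\E_x$ denote the conditional expectation given $X=x$. Given $X=x$, the pairs
$(A_r,G_r)$ are iid with $\E_x[G_r]=x$ and $\E_x[A_r]=1-\alpha\|x\|^2$. Hence
\begin{equation}\label{eq:mean}
\E_x[V_j]=g_j(x)\,x,\qquad\text{where}\quad
g_j(x):=\sum_{r=0}^{j-1}\big(1-\alpha\|x\|^2\big)^r .
\end{equation}
As a by-product, which is not needed below, we recover the bias formula of
\cite[Theorem~2.1]{dsh}. Indeed,
$\Id-\alpha g_\ell(x)xx^\top=(\Id-\alpha xx^\top)^\ell$, so for integrable
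$\theta_0$, \eqref{eq:factor}--\eqref{eq:mean} give
\[
\E[\theta_{k,\ell}]-\theta_\star
=\E\big[(\Id-\alpha XX^\top)^\ell\big]\big(\E[\theta_{k-1,\ell}]-\theta_\star\big).
\]

\section{Prediction error}\label{sec:mspe}

We now state the main result, which is proved in Appendix~\ref{app:proof}.

\begin{theorem}\label{thm:main}
Let $k,\ell\in\N$, suppose that $\|X_1\|^2\le b$ almost surely, and set
\[
K:=b\Big(2\Lambda+\frac{\tau}{\ell}\Big),\qquad
v:=\Big(1+\frac1\ell\Big)\tr(\Sigma^2)+\frac{\tau^2}{\ell}.
\]
Choose $c_1\ge2/\lambda$ and $c_2\ge K/\lambda$, write $c:=c_1c_2$, and let
\[
\alpha_i=\frac{c_1}{\ell(c+i)},\qquad i=1,\ldots,k.
\]
Then
\begin{equation}\label{eq:sharp}
\MSPE(\theta_{k,\ell})\le\frac{c^2\MSPE(\theta_0)+c_1^2vk}{(k+c)^2},
\end{equation}
and in particular
\begin{equation}\label{eq:original}
\MSPE(\theta_{k,\ell})\le\Big(\frac{1+c}{k+1+c}\Big)^2\MSPE(\theta_0)
+8bc_1^2\Big(\Lambda+\frac{\tau}{\ell}\Big)\frac{k}{(k+1+c)^2}.
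\end{equation}
\end{theorem}

Theorem~3.1 of \cite{dsh} asserts \eqref{eq:original} with $16$ in place of $8$,
under the same assumptions except that it requires $c_2\ge3K/\lambda$. It is thus
contained in Theorem~\ref{thm:main}.

To read off a rate, let $\Sigma$ be an orthogonal projection of rank $s\le d$,
and take $c_1=2$ and $c_2=K$. Then \eqref{eq:sharp} gives
\[
\MSPE(\theta_{k,\ell})\le\frac{4b^2(2+s/\ell)^2}{k^2}\MSPE(\theta_0)
+\frac{4s}{k}\Big(1+\frac{s+1}{\ell}\Big).
\]
The leading term is of order $s^2/((\ell\wedge s)k)$, whatever the value of $b$.

We close this section by comparing the two proofs. Because of \eqref{eq:indep},
we never meet the correlation between noise and iterate \cite[Lemma~A.2]{dsh} or
the in-sample error of the inner iterates \cite[Lemma~A.4]{dsh}. The matrix
recursion \cite[Proposition~A.3]{dsh} and its unrolling in
\cite[Proposition~A.5]{dsh} are replaced by the scalar inequality
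\eqref{eq:increment}, which only has to be summed. Two ingredients are shared with
\cite{dsh}. One is the Gaussian moment identity \eqref{eq:gauss}, which is also
used in \cite{bos}. The other is the passage through a recursion for the MSPE from
one sample to the next, with the cross term bounded by Cauchy--Schwarz. We solve
that recursion by telescoping with quadratic weights, a standard technique for SGD
(see e.g.\ \cite[Section~3.2]{lsb}).

\section{Conclusion}\label{sec:conc}

In the linear model, FGD($\ell$) is SGD with the covariate vector replaced by the
random direction $V_\ell$. The bound on the second moment of $V_\ell$ in
Lemma~\ref{lem:second} is exactly the second moment of $G_1+\cdots+G_\ell$. In
this sense, $\ell$ consecutive updates are no noisier than $\ell$ forward
gradients evaluated at the same point, which explains why the dependence between
the updates does not affect the rate. The factorization \eqref{eq:factor} relies
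on the squared loss and on linearity, and we make no claim about other models.

\appendix

\section{Proving Theorem \ref{thm:main}}\label{app:proof}

We bound the second moment of $V_\ell$, expand a square in \eqref{eq:factor}, and
sum over the training samples. The notation is that of Section~\ref{sec:model}.

\begin{lemma}\label{lem:second}
If $a:=\alpha\|x\|^2\le2/3$, then
$\E_x\|V_\ell\|_\Sigma^2\le\ell(\ell+1)\|x\|_\Sigma^2+\ell\tau\|x\|^2$.
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:gauss}
\E_x[G_1G_1^\top]=\|x\|^2\Id+2xx^\top,
\end{equation}
since both sides equal $\|x\|^2\diag(3,1,\ldots,1)$ in an orthonormal basis whose
first vector is parallel to $x$. As $A_1=1-\alpha x^\top G_1$ and $\E_x[G_1]=x$,
it follows that
\begin{equation}\label{eq:three}
\begin{gathered}
\E_x\|G_1\|_\Sigma^2=\tau\|x\|^2+2\|x\|_\Sigma^2,\\
\E_x[A_1G_1]=(1-3a)x,\qquad \E_x[A_1^2]=1-2a+3a^2\le1 .
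\end{gathered}
\end{equation}
For $1\le j\le\ell$, write $V_j=G_1+A_1V'$ with
$V':=\sum_{r=2}^jA_2\cdots A_{r-1}G_r$. Given $X=x$, the vector $V'$ is
independent of $(A_1,G_1)$ and distributed as $V_{j-1}$. By \eqref{eq:mean},
\eqref{eq:three} and $0\le g_{j-1}(x)\le j-1$,
\begin{equation}\label{eq:increment}
\begin{aligned}
\E_x\|V_j\|_\Sigma^2
&=\E_x\|G_1\|_\Sigma^2+2(1-3a)g_{j-1}(x)\|x\|_\Sigma^2
+\E_x[A_1^2]\,\E_x\|V_{j-1}\|_\Sigma^2\\
&\le\tau\|x\|^2+2j\|x\|_\Sigma^2+\E_x\|V_{j-1}\|_\Sigma^2 .
\end{aligned}
\end{equation}
Summing over $j=1,\ldots,\ell$ and using $V_0=0$ gives the claim.
\end{proof}

With both moments of $V_\ell$ at hand, a training sample can be treated like a
single SGD step.

\begin{proposition}\label{prop:step}
Suppose that $\|X_1\|^2\le b$ almost surely and $\alpha_kb\le2/3$. Then, with
$\gamma:=\ell\alpha_k$ and $K,v$ as in Theorem~\ref{thm:main},
\[
\MSPE(\theta_{k,\ell})\le\big(1-2\lambda\gamma+K\gamma^2\big)
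\MSPE(\theta_{k-1,\ell})+v\gamma^2 .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:indep}, we may condition on $u:=\theta_{k-1,\ell}-\theta_\star$ and
treat it as deterministic. Since $R_0=\varepsilon_k-X^\top u$, and $\varepsilon_k$
has mean $0$ and variance $1$, \eqref{eq:factor}--\eqref{eq:mean} give
\begin{equation}\label{eq:square}
\E\|\theta_{k,\ell}-\theta_\star\|_\Sigma^2
=\|u\|_\Sigma^2-2\E[\alpha g_\ell(X)W]
+\alpha^2\E\big[(1+(X^\top u)^2)\|V_\ell\|_\Sigma^2\big],
\end{equation}
where $W:=(X^\top u)(X^\top\Sigma u)$.

All eigenvalues of $\Sigma$ lie in $\{0\}\cup[\lambda,\Lambda]$. Together with the
Cauchy--Schwarz inequality, this yields
\[
\E[W]=u^\top\Sigma^2u\ge\lambda\|u\|_\Sigma^2,\qquad
\E|W|\le\|u\|_\Sigma\|\Sigma u\|_\Sigma\le\Lambda\|u\|_\Sigma^2 .
\]
Bernoulli's inequality gives $0\le1-(1-\alpha\|X\|^2)^r\le r\alpha b$. Summing over
$r=0,\ldots,\ell-1$, we get $|\gamma-\alpha g_\ell(X)|\le\alpha^2b\,\ell(\ell-1)/2$.
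Hence
\[
-2\E[\alpha g_\ell(X)W]\le-2\lambda\gamma\|u\|_\Sigma^2
+\gamma^2b\Big(1-\frac1\ell\Big)\Lambda\|u\|_\Sigma^2 .
\]

By Lemma~\ref{lem:second}, the random variable
$\ell^{-2}\E[\|V_\ell\|_\Sigma^2\mid X]$ has mean at most $v$ and is bounded by
$b((1+1/\ell)\Lambda+\tau/\ell)$. Hence
\[
\alpha^2\E\big[(1+(X^\top u)^2)\|V_\ell\|_\Sigma^2\big]
\le v\gamma^2+\gamma^2b\Big(\Big(1+\frac1\ell\Big)\Lambda+\frac\tau\ell\Big)
\|u\|_\Sigma^2 .
\]
The last two displays bound \eqref{eq:square} by
$(1-2\lambda\gamma+K\gamma^2)\|u\|_\Sigma^2+v\gamma^2$. It remains to take the
expectation over $u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $m_i:=\MSPE(\theta_{i,\ell})$ and $\gamma_i:=\ell\alpha_i=c_1/(c+i)$. We may
assume $m_0<\infty$. From $\gamma_i\le1/c_2\le\lambda/K$ we get
$\alpha_ib\le\lambda b/K\le1/2$, so Proposition~\ref{prop:step} applies. The same
bound and $c_1\lambda\ge2$ give
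\[
1-2\lambda\gamma_i+K\gamma_i^2\le1-\lambda\gamma_i\le1-\frac{2}{c+i}
\le\Big(\frac{c+i-1}{c+i}\Big)^2 .
\]
Therefore
\[
(c+i)^2m_i\le(c+i-1)^2m_{i-1}+c_1^2v,
\]
and summing over $i=1,\ldots,k$ proves \eqref{eq:sharp}.

Finally, $\tr(\Sigma^2)\le\Lambda\tau$ and $\tau=\E\|X_1\|^2\le b$ imply
$v\le2b(\Lambda+\tau/\ell)$. Since also $c/(k+c)\le(1+c)/(k+1+c)$ and
$k+1+c\le2(k+c)$, \eqref{eq:original} follows from \eqref{eq:sharp}.
\end{proof}

\section{Extension to Adjusted Forward Gradient Descent}\label{app:afgd}

The method aFGD($\ell$) of \cite{dsh} uses only the sign of $X_k^\top\xi_{k,r}$.
Its iterates are given by $\omega_{0,\ell}:=\theta_0$,
$\omega_{k,0}:=\omega_{k-1,\ell}$ and
\[
\omega_{k,r}=\omega_{k,r-1}+\beta_k\big(Y_k-X_k^\top\omega_{k,r-1}\big)
\|X_k\|\sign(X_k^\top\xi_{k,r})\,\xi_{k,r},\qquad r=1,\ldots,\ell .
\]
For invertible $\Sigma$, the mean squared error of this method is bounded in
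\cite[Theorem~B.2]{dsh}. The argument above bounds its prediction error, also for
singular $\Sigma$.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, replace $K$ and $v$ by
\[
K':=b\Big(2\Lambda+\frac{\pi\tau}{2\ell}\Big),\qquad
v':=\Big(1+\frac1\ell\Big)\tr(\Sigma^2)+\frac{\pi\tau^2}{2\ell},
\]
and let $\beta_i=\sqrt{\pi/2}\,\alpha_i$. Then \eqref{eq:sharp} holds with
$\omega_{k,\ell}$ in place of $\theta_{k,\ell}$.
\end{theorem}

\begin{proof}
Put $G_r:=\sqrt{\pi/2}\,\|X\|\sign(X^\top\xi_{k,r})\,\xi_{k,r}$. Computing in the
basis used for \eqref{eq:gauss}, and using $\E|Z|=\sqrt{2/\pi}$ for
$Z\sim\mathcal N(0,1)$, we find $\E_x[G_1]=x$ and
$\E_x[G_1G_1^\top]=\frac\pi2\|x\|^2\Id$. Thus \eqref{eq:factor}--\eqref{eq:mean}
hold for $\omega$, while for $a\le2/3$, \eqref{eq:three} becomes
\[
\E_x\|G_1\|_\Sigma^2=\tfrac\pi2\tau\|x\|^2,\qquad
\E_x[A_1G_1]=\big(1-\tfrac\pi2a\big)x,\qquad
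\E_x[A_1^2]=1-2a+\tfrac\pi2a^2\le1 .
\]
The upper bounds in \eqref{eq:increment} and Lemma~\ref{lem:second} therefore hold
with $\frac\pi2\tau\|x\|^2$ in place of $\tau\|x\|^2$. The proof of
Proposition~\ref{prop:step} now yields the constants $K'$ and $v'$, and
\eqref{eq:sharp} follows by the same telescoping sum.
\end{proof}

\end{document}
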